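\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\loo}{PMD(+loo)}
\newcommand{\ext}{PMD(+ext)}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Functional Acceleration\\ for Policy Mirror Descent, with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Policy Mirror Descent (PMD) with one step of lookahead converges at rate $\gamma^2$, which is the main theorem of \citet{chelu}. The proof compares two values of the proximal objective and solves one scalar inequality. It needs neither the three-point descent lemma nor a policy improvement lemma. The original statement concerns ``arbitrarily small'' step-size tolerances, and we settle both readings of that phrase. For sufficiently small tolerances, we prove the bounds exactly as printed. For unrestricted tolerances, the printed bounds are false, as a four-state example shows. In that case we prove the bound with the error term multiplied by $1/(1-\gamma)$, a form due to \citet{protopapas}, and show that no smaller factor is possible.
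\end{abstract}

\section{Introduction}

Policy Mirror Descent replaces the greedy step of Policy Iteration (PI) with a proximal step. In a Markov decision process (MDP) with discount factor $\gamma$, adaptive step sizes let it match the rate $\gamma$ of PI \citep{johnson}. \citet{chelu} study an idealized accelerated method, \loo, whose proximal step uses action values computed one greedy step ahead. Their main theorem states that the rate becomes $\gamma^2$.

\textbf{Motivation}\quad
The source of the rate is simple: an iteration imitates two applications of the Bellman operator. The original argument is considerably longer than this explanation. It combines the three-point descent lemma, a descent property obtained by a recursion over visitation distributions, a decomposition of the suboptimality into three terms, and a two-step expansion of the transition kernel. Moreover, the descent property is false (Sec.~\ref{sec:sharp}), so a new proof must also establish which statement is true.

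\textbf{In this work,} we derive the rate from the definition of a minimizer and one elementary property of Bellman operators. We never show that the new policy improves on another policy. Instead, we observe that the largest amount $m$ by which its value falls short of two Bellman updates satisfies $m\le\gamma m+\eps$, where $\eps$ is the step-size tolerance.

\textbf{Contributions}
\begin{itemize}
\item We prove the $\gamma^2$ rate in a few lines, for all tolerances, using only that the divergence is nonnegative (Thm.~\ref{thm:main}(i)). The argument also covers the extragradient variant (Prop.~\ref{prop:ext}).
\item We recover the bounds as printed by \citet{chelu} when the tolerances are sufficiently small (Thm.~\ref{thm:main}(ii), Cor.~\ref{cor:printed}).
\item We show that those bounds fail without a smallness condition, and that the constant in Thm.~\ref{thm:main}(i) is optimal at every iteration (Prop.~\ref{prop:sharp}).
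\end{itemize}

\textbf{Outline}\quad
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:background} fixes the setting. The upper bounds are in Sec.~\ref{sec:main} and the matching example is in Sec.~\ref{sec:sharp}. Appendix~\ref{app:proofs} contains the proofs.

\section{Related Work}\label{sec:related}

\textbf{PMD with lookahead}\quad
The closest result is Theorem 4.1 of \citet{protopapas}, which extends the analysis of \citet{johnson} to any lookahead depth using Bellman operators. At depth two it is the bound of our Thm.~\ref{thm:main}(i), including the factor $1/(1-\gamma)$, so that bound is not new. The step-size rule comes from \citet{johnson}. Their analysis, like that of \citet{xiao}, rests on the three-point descent lemma. We replace that lemma, and the convex analysis behind it, by the familiar comparison of a minimizer with a single competitor.

\textbf{Approximate PI}\quad
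Treating large policy-gradient steps as approximate greedy steps is an established idea \citep{bhandari}; \citet{nanda} give a recent Bellman-operator analysis without lookahead. \citet{efroni18} prove the rate $\gamma^n$ for PI with $n$-step greedy policies. \citet{efroni19} allow an error $\delta$ in the greedy step, together with partial evaluation, and obtain the limiting error $\delta/((1-\gamma)(1-\gamma^n))$. They shift the value iterates to restore an improvement property and then iterate the policy's Bellman operator. We need neither step. The device we use instead, bounding a maximal shortfall in terms of itself, is borrowed from the classical analysis of approximate PI \citep[Sec.~6.2]{bertsekas}. Our example uses a costly self-loop, as in their Example 6.4, and a nearly deterministic initial policy, as in the lower bound of \citet{johnson}.

\textbf{Limitations}\quad
We treat exact tabular updates, as the original theorem does, and prove nothing about the momentum variant. The threshold in Thm.~\ref{thm:main}(ii) depends on the current policy. Our comparison with \citet{protopapas} rests on their theorem and their main-text account of its proof, not on a line-by-line comparison with their appendix.

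\section{Background \& Preliminaries}\label{sec:background}

\textbf{RL}\quad
Consider an MDP with finite state and action sets $\St$ and $\A$, rewards $r$, transition kernel $P$, and discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns a distribution $\pi(s)\in\Delta(\A)$ to each state. For $V\in\R^{\St}$, define
\begin{gather*}
q_V(s,a)\doteq r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),\\
(\T_\pi V)(s)\doteq\langle q_V(s),\pi(s)\rangle,\qquad
(\T V)(s)\doteq\max_a q_V(s,a).
\end{gather*}
Inequalities between vectors, and additions of scalars, are coordinatewise. The value $V_\pi$ of a policy and the optimal value $V^*$ satisfy $V_\pi=\T_\pi V_\pi$ and $V^*=\T V^*\ge V_\pi$ \citep{puterman}. By definition, $\T_\pi V\le\T V$. Since $P(\cdot|s,a)$ is a probability distribution, for every $m\in\R$,
\begin{equation}\label{eq:shift}
U\le V+m\quad\Longrightarrow\quad
\T_\pi U\le\T_\pi V+\gamma m\ \text{ and }\ \T U\le\T V+\gamma m .
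\end{equation}
Given policies $\pi_0,\pi_1,\dots$, we write $V_t\doteq V_{\pi_t}$, $Q_t\doteq q_{V_t}$, and $e_t\doteq\|V^*-V_t\|_\infty$.

\textbf{PMD}\quad
A closed convex mirror map $h$ defines the Bregman divergence $D_h(p,p')\doteq h(p)-h(p')-\langle\nabla h(p'),p-p'\rangle$. As a function of $p$, it is nonnegative, lower semicontinuous, and zero at $p'$. A \emph{proximal step} from $\pi_t$ with action values $q$ and step size $\eta>0$ selects, at each state, a point of
\begin{equation}\label{eq:prox}
\argmin_{p\in\Delta(\A)}\ -\langle q(s),p\rangle+\eta^{-1}D_h(p,\pi_t(s)).
\end{equation}
Call $\bar p\in\Delta(\A)$ \emph{greedy} at $s$ if it maximizes $\langle q(s),\cdot\rangle$. The step has \emph{tolerance} $\eps>0$ if, at each state,
\begin{equation}\label{eq:tol}
\eta^{-1}D_h(\bar p,\pi_t(s))\le\eps\quad\text{for some greedy }\bar p.
\end{equation}
The step size may depend on the state. Our results apply to any run in which these steps are defined, as they are for the usual Legendre mirror maps with an interior initial policy. For the negative entropy, $D_h$ is the Kullback--Leibler divergence, and the minimizer in \eqref{eq:prox} is proportional to $\pi_t(a|s)\exp(\eta\,q(s,a))$.

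\section{Functional Acceleration without a Descent Lemma}\label{sec:main}

\paragraph{Greedy lookahead}
Let $\mu_t$ be greedy for $Q_t$. The lookahead action values of \citet{chelu} are
\begin{equation}\label{eq:look}
r(s,a)+\gamma\sum_{s'}P(s'|s,a)\langle Q_t(s'),\mu_t(s')\rangle=q_{W_t}(s,a),
\qquad W_t\doteq\T_{\mu_t}V_t .
\end{equation}
Because $\mu_t$ is greedy, $W_t=\T V_t$. The method \textbf{\loo} obtains $\pi_{t+1}$ by a proximal step from $\pi_t$ with action values $q_{W_t}$, step size $\eta_{t+1}$, and tolerance $\eps_{t+1}$.

\begin{theorem}[Functional acceleration with \loo]\label{thm:main}
The iterates of \loo\ satisfy, for all $t\ge0$,
\begin{equation}\label{eq:main}
e_{t+1}\le\gamma^2e_t+C\eps_{t+1},
\qquad\text{and hence}\qquad
e_t\le\gamma^{2t}e_0+C\sum_{i=1}^{t}\gamma^{2(t-i)}\eps_i ,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] $C=1/(1-\gamma)$ and the tolerances are arbitrary.
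\item[(ii)] $C>0$ is arbitrary and $\eps_{t+1}<\bar\eps_C(\pi_t)$ for every $t$. Here $\bar\eps_C(\pi_t)>0$ is a threshold determined by $C$, $\pi_t$, the mirror map, and the MDP.
\end{enumerate}
\end{theorem}
\noindent(Proof in Appendix~\ref{app:main}.)

\smallskip
For example, the tolerances $\eps_i=\gamma^{4i}\eps_0$ in case (i) give $e_t\le\gamma^{2t}\big(e_0+\frac{\gamma^2\eps_0}{(1-\gamma)(1-\gamma^2)}\big)$.

\paragraph{The printed bounds}
\citet{chelu} state their theorem in three forms:
\begin{equation}\label{eq:printed}
e_{t+1}\le\gamma^2e_t+\eps_{t+1},\qquad
e_t\le\gamma^{2t}\Big(e_0+\sum_{i=0}^{t}\frac{\eps_{i+1}}{\gamma^{2i}}\Big),\qquad
e_t\le\gamma^{2t}\Big(e_0+\sum_{i=0}^{t}\frac{\gamma^{2i}}{\eps_{i+1}}\Big).
\end{equation}
The first two appear in their appendix. The third appears in their Theorem 4.1, where the fraction seems to have been inverted by a misprint. If their ``arbitrarily small'' is read as ``sufficiently small'', all three follow.

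\begin{corollary}[The bounds as printed]\label{cor:printed}
Let $\gamma>0$. If $\eps_{t+1}<\min\{\bar\eps_{\gamma^2}(\pi_t),\gamma^{2t}\}$ for every $t$, then \loo\ satisfies all three bounds in \eqref{eq:printed}.
\end{corollary}
\noindent(Proof in Appendix~\ref{app:main}.)

\paragraph{Proximal lookahead}
The extragradient variant \textbf{\ext} changes only the choice of $\mu_t$ in \eqref{eq:look}. That policy now comes from a proximal step from $\pi_t$ with action values $Q_t$ and tolerance $\eps'_t$.

\begin{proposition}[Functional acceleration with \ext]\label{prop:ext}
In both cases of Thm.~\ref{thm:main}, with the threshold in (ii) now also depending on $\mu_t$, the iterates of \ext\ satisfy
\[
e_{t+1}\le\gamma^2e_t+\gamma\eps'_t+C\eps_{t+1}.
\]
\end{proposition}
\noindent(Proof in Appendix~\ref{app:main}.)

\section{Can the Constant Be Improved?}\label{sec:sharp}

\textbf{Setting}\quad
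Fix $\gamma\in(0,1)$ and $0<c<\eps$, and put $E\doteq c/((1-\gamma)(1-\gamma^2))$. Consider the following deterministic MDP, where each entry gives the next state and the reward.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & state $x$ & state $y$ & state $z$ & state $o$\\
\midrule
action $a^+$ & $(y,\,0)$ & $(x,\,0)$ & $(o,\,0)$ & $(o,\,0)$\\
action $a^-$ & $(z,\,-c-\gamma^2E)$ & $(x,\,0)$ & $(z,\,-c)$ & $(o,\,0)$\\
\bottomrule
\end{tabular}
\end{center}
Adding $c+\gamma^2E$ to every reward makes the rewards nonnegative, and at most $1$ when $\eps$ is small. This changes neither the iterates nor $e_t$.

Let $\pi_0$ be uniform at $y$ and $o$, and let $\log(\pi_0(a^-|s)/\pi_0(a^+|s))=L$ at $s=x,z$. Run \loo\ with the negative entropy and the step sizes
\[
\eta_{t+1}=\eps^{-1}\max_s D_h(\bar p_t(s),\pi_t(s)),
\]
where $\bar p_t(s)$ is a deterministic greedy distribution for $q_{W_t}(s)$. Every step then has tolerance $\eps$.

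\begin{proposition}[\loo\ can stall]\label{prop:sharp}
For every fixed $t\ge0$, $e_t\to E$ as $L\to\infty$.
\end{proposition}
\noindent(Proof in Appendix~\ref{app:sharp}.)

\smallskip
\textbf{Implications}\quad
\emph{The constant in Thm.~\ref{thm:main}(i) is optimal.} Suppose that, for some $t\ge1$, the second bound in \eqref{eq:main} holds for all these runs with a constant $C$. Letting $L\to\infty$ gives $(1-\gamma^2)E\le C\eps$, that is, $c/(1-\gamma)\le C\eps$. Letting $c\uparrow\eps$ gives $C\ge1/(1-\gamma)$.

\emph{All three printed bounds fail for unrestricted tolerances.} Take $(1-\gamma)\eps<c<\eps$, so that $E>\eps/(1-\gamma^2)$. Let $L\to\infty$ and then $t\to\infty$ in \eqref{eq:printed}. The first two bounds would give $E\le\eps/(1-\gamma^2)$, and the third would give $E\le0$. Each therefore fails for some finite $t$ and $L$. Since $\eps>0$ was arbitrary, no smallness condition of the form $\eps_t\le\bar\eps(\gamma)$ repairs them.

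\emph{The gap in the original proof is its descent lemma.} That lemma asserts $\langle q_{W_t}(s),\pi_{t+1}(s)-\mu_t(s)\rangle\ge0$. Its proof applies the three-point lemma as if the proximal term were centered at $\mu_t$, whereas it is centered at $\pi_t$. In our example, $\mu_t$ always plays $a^+$ at $z$, and $W_t(z)=W_t(o)=0$. The inner product at $z$ is therefore $-c\,\pi_{t+1}(a^-|z)$, which is negative for every finite step size.

\section{Closing}

The $\gamma^2$ rate of \loo\ depends on two facts: the proximal step is nearly greedy, and the lookahead value $W_t$ satisfies $W_t\le\T W_t$. A greedy error $\eps$ can be paid again at every visit to a state, which produces the term $\eps/(1-\gamma)$. That term is unavoidable in the worst case, while the smaller constants of \citet{chelu} hold once the tolerance is small relative to the current policy.

\appendix

\section{Notation}

\begin{center}
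\begin{tabular}{ll}
\toprule
$V_t$, $e_t$ & value of $\pi_t$, and its error $\|V^*-V_t\|_\infty$\\
$q_V$ & action values $r+\gamma PV$\\
$W_t$ & lookahead value $\T_{\mu_t}V_t$, equal to $\T V_t$ for \loo\\
$\eta_{t+1}$, $\eps_{t+1}$ & step size and tolerance of the step that produces $\pi_{t+1}$\\
$\eps'_t$ & tolerance of the step that produces $\mu_t$ in \ext\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Sec.~\ref{sec:main}: Functional Acceleration without a Descent Lemma}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}(i)]
Compare the minimizer $\pi_{t+1}(s)$ of \eqref{eq:prox} with the greedy $\bar p$ of \eqref{eq:tol}. Since $D_h\ge0$, this gives
\begin{equation}\label{eq:greedy}
\T W_t\le\T_{\pi_{t+1}}W_t+\eps_{t+1}.
\end{equation}
Applying $\T$ to $V_t=\T_{\pi_t}V_t\le\T V_t$ gives $W_t\le\T W_t$. Let $m\doteq\max_s(\T W_t-V_{t+1})(s)$. Then $W_t\le V_{t+1}+m$, so \eqref{eq:greedy} and \eqref{eq:shift} give
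\[
\T W_t\le\T_{\pi_{t+1}}V_{t+1}+\gamma m+\eps_{t+1}=V_{t+1}+\gamma m+\eps_{t+1}.
\]
Thus $m\le\gamma m+\eps_{t+1}$, that is, $m\le\eps_{t+1}/(1-\gamma)$. Finally, apply \eqref{eq:shift} twice to $V^*\le V_t+e_t$:
\[
V^*\le\T W_t+\gamma^2e_t\le V_{t+1}+\frac{\eps_{t+1}}{1-\gamma}+\gamma^2e_t .
\]
As $V^*\ge V_{t+1}$, this is the first bound in \eqref{eq:main}. The second follows by induction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}(ii)]
Let $\theta\doteq\min\{1,(1-\gamma)C\}$. By the preceding proof, it suffices to establish \eqref{eq:greedy} with $\theta\eps_{t+1}$ in place of $\eps_{t+1}$. Fix $s$, write $p^+\doteq\pi_{t+1}(s)$, and define on $\Delta(\A)$
\[
g(p)\doteq(\T W_t)(s)-\langle q_{W_t}(s),p\rangle\ge0,\qquad d(p)\doteq D_h(p,\pi_t(s)).
\]
Let $d_*$ be the infimum of $d$ over the greedy distributions, which are the zeros of $g$. Comparing $p^+$ with all of them in \eqref{eq:prox}, and then using \eqref{eq:tol}, gives
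\begin{equation}\label{eq:refined}
g(p^+)\le\frac{d_*-d(p^+)}{\eta_{t+1}}\le\frac{d_*}{\eta_{t+1}}\le\eps_{t+1}.
\end{equation}
If $d_*=0$, then $g(p^+)=0$, and we set $\bar\eps(s)\doteq1$. Otherwise, the set $K\doteq\{p\in\Delta(\A):d(p)\le(1-\theta)d_*\}$ is compact, contains $\pi_t(s)$, and contains no zero of $g$. Hence $\bar\eps(s)\doteq\min_Kg>0$. If $\eps_{t+1}<\bar\eps(s)$, then \eqref{eq:refined} forces $p^+\notin K$, and its first inequality gives $g(p^+)\le\theta d_*/\eta_{t+1}\le\theta\eps_{t+1}$. So we may take $\bar\eps_C(\pi_t)\doteq\min_s\bar\eps(s)$, which depends on neither $\eta_{t+1}$ nor $\eps_{t+1}$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:printed}]
Use Thm.~\ref{thm:main}(ii) with $C=\gamma^2\le1$. This gives the first printed bound. It also gives the second, because
\[
\gamma^2\sum_{i=1}^t\gamma^{2(t-i)}\eps_i=\gamma^{2t}\sum_{i=0}^{t-1}\frac{\eps_{i+1}}{\gamma^{2i}} .
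\]
The third follows from the second, because $\eps_{i+1}/\gamma^{2i}\le1\le\gamma^{2i}/\eps_{i+1}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:ext}]
Compare the minimizer $\mu_t(s)$ first with $\pi_t(s)$ and then with the greedy distribution in \eqref{eq:tol}. This gives $V_t\le W_t$ and $\T V_t\le W_t+\eps'_t$.

The first inequality yields $W_t\le\T V_t\le\T W_t$. The bound on $m$ in the proof of Thm.~\ref{thm:main} used no property of $W_t$ other than $W_t\le\T W_t$. In both cases we therefore have $\T W_t\le V_{t+1}+C\eps_{t+1}$.

The second inequality yields $V^*\le\T V_t+\gamma e_t\le W_t+\eps'_t+\gamma e_t$. By \eqref{eq:shift},
\[
V^*\le\T W_t+\gamma\eps'_t+\gamma^2e_t\le V_{t+1}+C\eps_{t+1}+\gamma\eps'_t+\gamma^2e_t.\qedhere
\]
\end{proof}

\subsection{Proof for Sec.~\ref{sec:sharp}: Can the Constant Be Improved?}\label{app:sharp}

\begin{proof}[Proof of Prop.~\ref{prop:sharp}]
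All rewards in the table are nonpositive and $a^+$ always earns $0$, so $V^*=0$. Let $\nu$ be the policy that always plays $a^-$. Using $(1-\gamma^2)E=c/(1-\gamma)$, we find
\[
V_\nu(o)=0,\qquad V_\nu(z)=-\frac{c}{1-\gamma},\qquad V_\nu(x)=-E,\qquad V_\nu(y)=-\gamma E .
\]
In particular, $\|V^*-V_\nu\|_\infty=E$. The vector $W\doteq\T V_\nu$ has $W(y)=-\gamma E$ and $W(z)=W(o)=0$. Hence
\begin{equation}\label{eq:gap}
q_W(s,a^+)-q_W(s,a^-)=c\qquad\text{for }s\in\{x,z\}.
\end{equation}
At $y$ and $o$ the two actions have the same effect. There the policy stays uniform, and $D_h(\bar p_t(s),\pi_t(s))=\log2$. At $s\in\{x,z\}$, the log-odds $\lambda_t(s)\doteq\log(\pi_t(a^-|s)/\pi_t(a^+|s))$ obey
\begin{equation}\label{eq:odds}
\lambda_{t+1}(s)=\lambda_t(s)-\eta_{t+1}\big(q_{W_t}(s,a^+)-q_{W_t}(s,a^-)\big).
\end{equation}

Put $\kappa\doteq1-c/\eps>0$. We show by induction on $t$ that $\lambda_t(s)/L\to\kappa^t$ at both states as $L\to\infty$. This holds for $t=0$ by construction.

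Suppose it holds for $t$. Then $\pi_t(a^-|s)\to1$ at $x$ and $z$. Values are continuous in the policy and do not depend on the choices at $y$ and $o$, so $V_t\to V_\nu$ and $W_t\to W$. By \eqref{eq:gap}, the difference of action values in \eqref{eq:odds} tends to $c>0$. For large $L$, the greedy action at $x$ and $z$ is therefore $a^+$, and $D_h(\bar p_t(s),\pi_t(s))=\log(1+\exp\lambda_t(s))$. It follows that $\eta_{t+1}/L\to\kappa^t/\eps$, and \eqref{eq:odds} gives
\[
\lambda_{t+1}(s)/L\to\kappa^t-c\,\kappa^t/\eps=\kappa^{t+1}.
\]
This completes the induction. It also shows that $V_t\to V_\nu$ for every fixed $t$, so $e_t\to E$.
\end{proof}

\end{document}
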